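# Planning with full-rank Gaussian sensors: Polynomial time for POMDPs with a fixed number of hidden states

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous observations are usually treated as an obstacle to planning in partially observable Markov decision processes (POMDPs). This paper shows that they can be what makes planning tractable. Fix the number of hidden states, and suppose that the sensor adds Gaussian noise to affinely independent mean readings. We give a deterministic algorithm that computes the optimal value within $\epsilon$, together with an $\epsilon$-optimal policy. Its running time is polynomial in the bit length of the model, a conditioning parameter of the sensor, and $\log(1/\epsilon)$. It handles discounted reward, with the discount factor written in binary, and long-run average reward, with no assumption on the dynamics. In contrast, with six states the same tasks are NP-hard for every fixed finite-output sensor whose probabilities are positive and efficiently computable. The degree of our polynomial grows rapidly with the number of hidden states, so the result is a complexity classification and not a practical solver.

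**Keywords:** Planning under uncertainty, continuous observations, computational complexity

## 1. Introduction

A robot must turn noisy real-valued measurements into decisions. The POMDP is the standard model of this task, and it is expensive to solve even when little is hidden. With $n$ hidden states, methods that cover the belief space take time $(h/\epsilon)^{O(n)}$ for accuracy $\epsilon$ and effective horizon $h=1/(1-\gamma)$. This is exponential in the number of digits of $\epsilon$ and $\gamma$. For long-run average reward, no approximation algorithm exists in general (Madani et al., 2003). Fully observable problems, by comparison, can be solved under both criteria in time polynomial in their bit length.

Continuous observations seem to make matters worse, and they are commonly discretized. Bai et al. (2014) argued against doing this in advance, because it is costly and discards information. They also noticed that their sample bound improves as the sensor becomes noisier. Since noise can also lengthen the horizon, they left undecided whether it makes planning easier.

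We show that continuous noise can change the complexity class of planning. Call a Gaussian sensor *full rank* if its mean readings in the $n$ hidden states are affinely independent. This is the generic case once the sensor has at least $n-1$ coordinates, such as beams or pixels. The table gives our results on computing $m$ bits of the optimal value. Here $n$ and the sensor are fixed, the dynamics and rewards are the input, and time is measured in the input length and $m$.

| Sensor | Discounted reward | Long-run average reward |
|---|---|---|
| Full-rank Gaussian | Polynomial time, for each $n$ | Polynomial time, for each $n$ |
| Any finite-output sensor with positive, efficiently computable probabilities | NP-hard for $n\ge4$ | NP-hard for $n\ge6$ |
| One Gaussian reading of the state's index | NP-hard for $n\ge6$ | NP-hard for $n\ge8$ |

Thus discretizing a sensor can destroy tractability as well as information. A high-dimensional sensor can also be easier to plan with than a scalar one.

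The reason is that, in log-odds coordinates, Bayes' rule adds a Gaussian vector to the belief. Averaging over the next observation is therefore a Gaussian convolution. It makes the expected value analytic, whatever kinks the choice of actions has created, so one polynomial of modest degree describes a policy to exponential accuracy.

Three difficulties remain. Each backup integrates a nonsmooth maximum over actions and must do so to exponential accuracy. Value iteration needs exponentially many backups. Finally, without discounting there is no given horizon, and no observation ever rules out a state. We resolve these with an integration procedure, a convex program, and a reduction to a stopping problem whose effective horizon we bound.

Our hidden state space is finite, whereas Bai et al. also allow continuous states. For discounted reward, we allow in addition a fully observed state component of any finite size.

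## 2. Related work

Hoey and Poupart (2005) plan with discrete states and continuous observations by grouping observations that lead to the same decision. Bai et al. (2014) handle continuous states as well, using policy graphs with sampled classifiers. Guarantees are known for belief grids (Lovejoy, 1991; Even-Dar et al., 2005), quantized models (Kara et al., 2024), particle beliefs (Lim et al., 2023), and multilevel Monte Carlo methods (Beck et al., 2023). These bounds grow at least as a power of $1/\epsilon$. Informative sensors permit quasipolynomial-time finite-horizon planning (Golowich et al., 2022; Dobson et al., 2026). Those results are far better than ours in their dependence on $n$, but are not polylogarithmic in the horizon and accuracy. To our knowledge, no earlier algorithm achieves that dependence for a noisy sensor with unrestricted dynamics.

Undiscounted values can be approximated in some special classes. Fijalkow et al. (2026) treat reachability when a known state remains known. Asadi et al. (2025, 2026) give exponential-time algorithms for *revealing* POMDPs, which announce the exact state with positive probability. Our reduction resembles that of Asadi et al. (2026), who compute safe values in end components and then solve a commitment problem. End components go back to de Alfaro (1997). Our sensor never reveals the state, and we need a horizon bound whose logarithm is polynomial.

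Noise is known to help computation elsewhere. Rust (1997) exploits transition densities in dynamic programming. Closest in spirit, Braverman et al. (2012) show that analytic noise allows fast high-precision computation of invariant measures of uncontrolled systems.

Our convex program is a form of approximate linear programming (Schweitzer and Seidmann, 1985). Our integration procedure combines cylindrical decomposition (Collins, 1975) with analytic charts of the kind studied by Yomdin (2008) and Binyamini and Novikov (2019). Lairez et al. (2019) compute semialgebraic volumes to high precision. We also need polynomial dependence on the degree, so we prove the version we use.

## 3. POMDPs with Gaussian observations

### 3.1. The model

The state has a hidden part $s\in S=\{1,\dots,n\}$, with $n\ge2$, and a visible part $y$ in a finite set $Y$, as in Ong et al. (2010). The robot chooses $a$ from a finite nonempty set $A(y)$ and earns an unobserved reward $R(y,s,a)\in[0,1]$. The state moves according to $T(y',s'\mid y,s,a)$. The robot then sees $y'$ and a reading

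$$o\sim\mathcal N(\mu_{y',s'},I_K).$$

The visible part can record the last action or additional discrete observations. We omit it when $|Y|=1$.

Put $d=n-1$, and let $\Sigma_y$ be the Gram matrix of the vectors $\mu_{y,i}-\mu_{y,n}$, $i\le d$. The sensor has full rank if every $\Sigma_y$ is invertible. Its *conditioning* is an integer $\Lambda$, supplied with the model, such that all eigenvalues of these matrices lie in $[1/\Lambda,\Lambda]$.

All data are rational, and $L$ denotes their total bit length. For a discount factor $\gamma\in(0,1)$, which counts toward $L$, let $Q^*(y,b,a)$ be the optimal action value at belief $b$. For $|Y|=1$, the long-run average value is

$$v(b)=\sup_\pi\ \liminf_{k\to\infty}\frac1k\,\mathrm E^\pi_b\sum_{t<k}R(s_t,a_t).$$

The maximal probability of reaching a goal is a special case.

Throughout, $n$ is fixed and $0<\epsilon<1$. We write "poly" for a quantity bounded by a polynomial in the relevant size parameters, normally $L$, $\Lambda$ and $\log(1/\epsilon)$. The polynomial depends only on $n$.

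### 3.2. Beliefs

Let $e_s$ be the belief concentrated on $s$. The belief with log-odds $x\in\mathbb R^d$ is

$$\sigma_s(x)=\frac{\exp x_s}{\sum_i\exp x_i},\qquad x_n=0.$$

A reading matters only through its log-likelihood ratios

$$\xi_i=\ln\frac{p(o\mid y,i)}{p(o\mid y,n)}=(\mu_{y,i}-\mu_{y,n})\cdot(o-\mu_{y,n})-\tfrac12(\Sigma_y)_{ii}.$$

In state $(y,s)$, the vector $\xi$ has a Gaussian density $\varphi_{y,s}$ with covariance $\Sigma_y$. Each coordinate of its mean is at most $2\Lambda$ in absolute value. Bayes' rule sends $\sigma(x)$ to $\sigma(x+\xi)$.

### 3.3. Policies

To keep predicted log-odds bounded, take $\beta=2^{-M}\le1/n$ and define

$$\tilde T(y',s'\mid y,s,a)=(1-n\beta)\,T(y',s'\mid y,s,a)+\beta\sum_i T(y',i\mid y,s,a).$$

Under $\tilde T$, let $p_{y'}(y,b,a)$ be the probability of the next visible state $y'$. When it is positive, let $x_{y'}(y,b,a)$ be the log-odds of the next hidden state given $y'$, before the reading. This vector lies in $X=[-M,M]^d$.

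For a tuple $W=(W_y)_{y\in Y}$ of functions on $X$, define

$$Q^W(y,b,a)=\sum_s b(s)R(y,s,a)+\gamma\sum_{y'}p_{y'}(y,b,a)\,W_{y'}\big(x_{y'}(y,b,a)\big),$$

omitting terms of probability zero. We represent a policy by $M$ and a tuple of rational polynomials, written densely. The robot tracks its Bayesian belief and chooses an action that approximately maximizes $Q^W$. We call such a policy *greedy*.

## 4. Algorithm

### 4.1. Overview

The backup operator is

$$(HW)_y(x)=\sum_s\sigma_s(x)\int_{\mathbb R^d}\max_{a\in A(y)}Q^W(y,\sigma(z),a)\ \varphi_{y,s}(z-x)\,dz.\tag{1}$$

It is monotone and convex in $W$, and $H(W+c)=HW+\gamma c$ for constants $c$. It is therefore a contraction in the supremum norm. Its fixed point satisfies $0\le W^*\le h$. By the Bellman equation, $Q^{W^*}$ is the optimal action value under $\tilde T$. We approximate $W^*$ by polynomials.

### 4.2. Polynomial backup and the convex program

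**Algorithm 1.** POLY-BACKUP$(W)$

1. For each $y$, $s$ and Chebyshev node $x$ of $X$, truncate the integral in (1) to a box.
2. For each action, approximate $Q^W(y,\sigma(z),a)\varphi_{y,s}(z-x)$ on that box by a polynomial in $z$.
3. Integrate the maximum of these polynomials using Lemma A.3.
4. Interpolate the resulting values of $(HW)_y$.

We do not iterate this backup. We use it to evaluate the residual

$$r(W)=\max_{y\in Y,\ x\in X}(HW-W)_y(x),$$

which is convex in the coefficients of $W$.

**Algorithm 2.** SOLVE

1. Choose $M$ with $n2^{-M}h^2\le\epsilon/2$.
2. For each $y$ and each Chebyshev node $x$, minimize $W_y(x)+h\,r(W)$ over polynomial tuples of bounded degree, by the ellipsoid method.
3. Interpolate the minimum values.

The required degrees and accuracies are given in the appendix.

### 4.3. Long-run average reward

Let $|Y|=1$. A discounted policy may profit from repeatedly running a tiny risk of an irreversible accident, which is ruinous in the long run. We therefore first identify behaviors that can continue forever.

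For $B\subseteq S$, let $B\cdot a$ be the set of states reachable from $B$ in one step under $a$, and write $s\cdot a$ for $\{s\}\cdot a$. Two actions have the same *type* if their transition matrices have the same zero pattern. A *rule* assigns to each nonempty $B$ a nonempty set $A(B)$ of actions that is a union of types. Its graph has vertices $(s,B)$ with $s\in B$, and edges

$$(s,B)\to(s',B\cdot a),\qquad a\in A(B),\ s'\in s\cdot a.$$

A *class* $\mathcal C$ is a rule together with a closed strongly connected component of its graph. The number of classes is bounded in terms of $n$ alone.

A class defines a model with visible state $B$, allowed actions $A(B)$, and update $B\mapsto B\cdot a$. Let $U_{\mathcal C}(B,b)$ be $\lambda$ times its optimal value at discount $1-\lambda$, and put

$$\bar U_{\mathcal C}=\max_{(s,B)\in\mathcal C}U_{\mathcal C}(B,e_s).$$

**Algorithm 3.** SOLVE-AVERAGE

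1. Choose a sufficiently small $\lambda=2^{-\mathrm{poly}}$.
2. Solve each class model by Algorithm 2, obtaining a rational $g_{\mathcal C}\le1$ with $\bar U_{\mathcal C}\le g_{\mathcal C}\le\bar U_{\mathcal C}+\epsilon$.
3. Let $g(s)$ be the largest $g_{\mathcal C}$ among classes containing some $(s,B)$, or zero if there is none.
4. Solve the following *stopping problem* at discount $1-\lambda$ by Algorithm 2. The robot uses the original actions without reward. It may stop at any time and name a state $s$, earning $g(s)$ if it is right and zero otherwise.

The stopping problem has two visible states, running and stopped. The final policy is greedy for this problem until it names some $s$. It then resets its belief to $e_s$ and follows the greedy policy of a class attaining $g(s)$, starting from a vertex $(s,B)$ of that class. If there is no such class, it acts arbitrarily.

## 5. Analysis

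The analysis has three main steps:

1. A backup produces an analytic function, and it can be computed to exponential accuracy in polynomial time (Theorem 5.1).
2. Polynomially many backups determine the fixed point, however close $\gamma$ is to 1 (Theorem 5.2).
3. A discount factor with polynomially many digits suffices in Algorithm 3 (Theorem 5.3).

All proofs are in the appendix. Let $\Omega=\{z\in\mathbb C^d:|\operatorname{Im}z_i|<1/2\text{ for all }i\}$.

**Theorem 5.1.** *Fix $n$, and suppose that the sensor has full rank.*

*(a) For bounded measurable $W$, each $(HW)_y$ extends holomorphically to $\Omega$, with modulus at most $2\exp(n\Lambda)(1+\|W\|_\infty)$.*

*(b) For rational polynomials $W$, Algorithm 1 computes polynomials within $2^{-k}$ of $HW$ on $X$, in time polynomial in $L$, $\Lambda$, $M$, $k$ and the bit length of $W$.*

Part (a) assumes no smoothness of $W$. Applied to $W^*=HW^*$, it shows that the degree needed to approximate $W^*$ depends only polylogarithmically on the horizon. A long horizon therefore does not undo the benefit of noise.

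**Theorem 5.2.** *Fix $n$. For a discounted model with a full-rank Gaussian sensor, Algorithm 2 runs in time polynomial in $L$, $\Lambda$ and $\log(1/\epsilon)$. It returns $M$ and rational polynomials $W$ such that*

$$|Q^W(y,b,a)-Q^*(y,b,a)|\le\epsilon\qquad\text{for all }y,\ b\text{ and }a\in A(y).$$

An action within $\epsilon$ of maximizing $Q^W$ is within $3\epsilon$ of maximizing $Q^*$. Running the algorithm at accuracy $\epsilon/(3h)$ thus gives a greedy policy that is $\epsilon$-optimal from every belief. Given a rational belief, its action is computable in polynomial time. The numbers of visible states, actions and sensor coordinates are unrestricted.

**Theorem 5.3.** *Fix $n$ and let $|Y|=1$. Given a model with a full-rank Gaussian sensor and a rational initial belief $b$, Algorithm 3 runs in time polynomial in $L$, $\Lambda$ and $\log(1/\epsilon)$. It returns a number within $5\epsilon$ of $v(b)$, and a policy whose long-run average reward is at least $v(b)-5\epsilon$.*

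No mixing or connectivity is assumed. The dynamics may have traps and exponentially rare transitions.

## 6. The effect of discretization

We now take $|Y|=1$ and change the sensor. A real number is *efficiently computable* if it can be approximated within $2^{-m}$ in time polynomial in $m$.

**Theorem 6.1.** *Fix either of the following sensors:*

*(a) any finite-output sensor on $n\ge4$ states whose probabilities $p(o\mid s)$ are positive and efficiently computable;*

*(b) the sensor $o\sim\mathcal N(s,1)$ on $n\ge6$ states.*

*Given rational dynamics, rewards and an initial belief, and an integer $m$ in unary, it is NP-hard to approximate the optimal value at $\gamma=1/2$ within $2^{-m}$. The same holds for the long-run average value if $n\ge6$ in (a) or $n\ge8$ in (b).*

Part (a) covers every fixed partition of a Gaussian sensor's readings into finitely many rational polyhedra of positive volume. Their probabilities can be computed by integrating a Taylor polynomial over a truncated cell. Examples are quantizing each beam at rational thresholds and reporting only the maximum-likelihood state, the two kinds of preprocessing discussed by Bai et al. (2014). The hardness concerns exponentially small errors, which is the regime of Theorems 5.2 and 5.3.

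Part (b) shows that full rank cannot be weakened to distinct means, unless P = NP. Nor can the dependence on $\Lambda$ be made polylogarithmic. Take the means to be $2^{-k}$ times distinct unit vectors, so that $\log\Lambda=O(k)$. At $\gamma=1/2$, the value is then within $O(2^{-k})$ of the value with a one-output sensor, to which part (a) applies.

## 7. Conclusion

With a fixed number of hidden states and a well-conditioned full-rank Gaussian sensor, discounted and long-run average POMDPs can be solved in time polynomial in the input length and the number of digits requested. Fixed discretizations of the same sensor make these tasks NP-hard once there are six states. This gives a computational reason to plan directly with continuous observations.

Our exponents grow at least exponentially with $n$, and reducing them is the main obstacle to practical use. We also leave open whether generic dynamics can compensate for a low-rank sensor, and whether a comparable result holds for continuous hidden states.

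## Appendix: Proofs of theorems

We use the following standard results.

- For a fixed number of variables, resultants, squarefree parts and discriminants of rational polynomials are computable in polynomial time. So is the solvability of polynomial inequalities over the reals. Roots of univariate polynomials can be approximated in time polynomial in the input and the number of digits (Basu et al., 2006).
- A convex function with an approximate evaluation oracle can be minimized over a box, within $2^{-k}$, in oracle time polynomial in $k$, the dimension and the bit length of the box. The output lies within $2^{-k}$ of the box and is compared with all points at least $2^{-k}$ inside it (Grötschel et al., 1988, Theorem 4.3.13).

Call a function *evaluable* if it can be computed at rational points in time polynomial in the input, the length of the point and the number of digits.

### A.1. Interpolation and integration

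**Lemma A.1.** *Let $M\ge1$. Suppose that $f$ is real on $[-M,M]^d$, and is holomorphic and bounded by $2^k$ where every coordinate is within distance $1/2$ of $[-M,M]$. Then $f$ is within $2^{-k}$, on that box, of a rational polynomial whose degree and bit length are polynomial in $M$ and $k$. If $f$ is evaluable, this polynomial is computable in polynomial time.*

*Proof.* The Bernstein ellipse of parameter $\rho=1+1/(4M)$, scaled by $M$, lies in the given neighborhood. Chebyshev interpolation of degree $D$ in one variable has error at most $4\cdot2^k\rho^{-D}/(\rho-1)$ and operator norm $O(\log D)$ (Trefethen, 2013, Theorems 8.2 and 15.2). Apply it to one coordinate at a time. By Cauchy's estimates, the nodes and values are needed only to polynomially many digits. Conversion to monomials enlarges coefficients by at most $2^{\mathrm{poly}}$. □

In the next two lemmas, $d$ is fixed and the size parameter is $k$ plus the input length. Let $\mathbb D=\{z\in\mathbb C:|z|<2\}$. A *chart* is a holomorphic map on $\mathbb D^d$ of the form

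$$\psi_j(z)=u_j(z_1,\dots,z_{j-1})+v_j(z_1,\dots,z_{j-1})\,z_j.$$

We require $u_j$ and $v_j$ to be real at real points, bounded by $2^{\mathrm{poly}}$ and evaluable on $[-1,1]^{j-1}$, with $v_j$ nowhere zero. A chart is injective, with Jacobian $\prod_jv_j$. Its *cell* is $\psi([-1,1]^d)$.

**Lemma A.2.** *Given a nonzero integer polynomial $P$ in $d$ variables, one can construct in polynomial time a family of charts with $|P\circ\psi|\ge2^{-\mathrm{poly}}$ on $\mathbb D^d$. Their cells lie in $[0,1]^d$, overlap in null sets, and miss volume at most $2d\,2^{-k}$.*

*Proof.* We use induction on $d$. The case $d=0$ is trivial. Write the variables as $(x,t)$, with $t$ scalar. Replace $P$ by $t(1-t)P$. This suffices, because charts are bounded by $2^{\mathrm{poly}}$.

*Projection.* Let $P^\sharp$ be the squarefree part, with respect to $t$, of

$$\operatorname{Res}_u\big(P(x,u),\,P(x,2t-u)\big).$$

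Let $\Delta(x)$ be the product of the leading coefficients in $t$ of $P$ and $P^\sharp$ and the discriminant of $P^\sharp$. This is a nonzero polynomial of polynomial size. Where $\Delta\ne0$, the roots of $P^\sharp(x,\cdot)$ are simple. They are exactly the midpoints of pairs of roots of $P(x,\cdot)$, including those roots themselves. For real $x$, they therefore include the real part of every root of $P$.

Take the charts for $\Delta$ given by induction, and work over one of them. Each factor of $\Delta$ is at most $2^{\mathrm{poly}}$ in modulus, so each is also at least $2^{-\mathrm{poly}}$. Since the polydisc is simply connected, the roots of $P^\sharp$ are holomorphic functions $\theta_i$ on it. Cauchy's root bound and the product formula for the discriminant give

$$|\theta_i|\le2^{\mathrm{poly}},\qquad|\theta_i-\theta_j|\ge2^{-\mathrm{poly}}\quad(i\ne j).$$

Conjugation permutes these functions, so each is real at all real points or at none. The real roots keep their order and include the constants 0 and 1. The separation bound makes them evaluable.

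*Subdivision.* The real part of $\log(\theta_i-\theta_j)$ is polynomially bounded. By the Borel–Carathéodory inequality, so are the derivatives of this logarithm near $[-1,1]^{d-1}$. Cut that cube into polynomially many small cubes and rescale each to a chart. We may then assume that, throughout its polydisc, every difference $\theta_i-\theta_j$ is within relative error $1/20$ of its value at the origin.

*Lifting.* Cut each dyadic interval of $[2^{-k},1/2]$ into 20 equal parts. A part has the form $[\tau-r,\tau+r]$ with $r\le\tau/40$. For each part, and each ordered pair $(\theta,\theta')$ of adjacent real roots in $[0,1]$, set

$$\psi_d=\theta+(\theta'-\theta)(\tau+rz_d).$$

These cells miss a fraction $2\cdot2^{-k}$ of each fiber.

Let $\zeta$ be a root of $P$. At the origin, put $F=\theta-\zeta$ and $G=(\theta'-\theta)\tau$. The real part of $\zeta$ is not strictly between $\theta$ and $\theta'$. If it lies at or beyond $\theta$, then $|F+G|\ge\max(|F|,|G|)$. If it lies at or beyond $\theta'$, then $|F|\ge2|G|$. In both cases,

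$$|F+G|\ge(|F|+|G|)/3.$$

On $\mathbb D^d$, the two corresponding terms of $\psi_d-\zeta$ vary by relative error at most $1.05^2-1<0.11$. Hence $|\psi_d-\zeta|\ge|G|/5\ge2^{-\mathrm{poly}}$ throughout. Multiplying over the roots and including the leading coefficient proves the bound on $|P\circ\psi|$. □

**Lemma A.3.** *Given rational polynomials $P_1,\dots,P_r$ in $d$ variables, $\int_{[0,1]^d}\max_iP_i$ can be computed within $2^{-k}$ in polynomial time.*

*Proof.* Apply Lemma A.2 to the product of the nonzero differences $P_i-P_j$, with denominators cleared. The integrand is bounded by $2^{\mathrm{poly}}$, so a polynomially larger accuracy parameter makes the uncovered volume negligible.

On each cell, every nonzero difference has constant sign and modulus at least $2^{-\mathrm{poly}}$. One $P_i$ is therefore maximal throughout the cell, and evaluation at the center identifies it. The cell contributes

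$$\pm\int_{[-1,1]^d}(P_i\circ\psi)\prod_jv_j,$$

with the sign of the Jacobian. This integrand is evaluable, and is holomorphic and bounded by $2^{\mathrm{poly}}$ on $\mathbb D^d$. Approximate it by Lemma A.1 and integrate the resulting polynomial exactly. □

### A.2. Discounted reward

*Proof (Theorem 5.1).* For $x\in\Omega$, each $\exp x_s$ has argument in $(-1/2,1/2)$. Hence $\sigma$ is holomorphic there, and $\sum_s|\sigma_s(x)|\le1/\cos(1/2)<2$. For real $z$ and $u=\operatorname{Im}x$,

$$|\varphi_{y,s}(z-x)|=\varphi_{y,s}(z-\operatorname{Re}x)\exp\big(\tfrac12u^{\mathsf T}\Sigma_y^{-1}u\big)\le\varphi_{y,s}(z-\operatorname{Re}x)\exp(n\Lambda).$$

Since $|Q^W|\le1+\|W\|_\infty$, differentiation under the integral in (1) proves (a).

For (b), part (a) and Lemma A.1 reduce the task to evaluating $(HW)_y$ at a rational $x\in X$. Gaussian tails allow us to truncate the integral to a box of polynomial side. The integrand is $\max_af_a$, where

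$$f_a(z)=Q^W(y,\sigma(z),a)\,\varphi_{y,s}(z-x).$$

We claim that $f_a$ is holomorphic and bounded by $2^{\mathrm{poly}}$ on $\Omega$. For each $y'$ that can follow $(y,a)$, set $z_n=0$ and define

$$N_i(z)=\sum_j\exp(z_j)\,\tilde T(y',i\mid y,j,a),\qquad N(z)=\sum_{i,j}|\exp z_j|\,T(y',i\mid y,j,a).$$

Then $|\arg N_i|<1/2$ and $\beta\cos(1/2)N\le|N_i|\le N$. The predicted log-odds $\log N_i-\log N_n$ are therefore holomorphic, with modulus at most $M+2$. Substituting them into $W_{y'}$ proves the claim.

Each $f_a$ is evaluable. Approximate it by Lemma A.1, which changes the maximum by at most the approximation error. Then rescale the box and apply Lemma A.3. □

*Proof (Theorem 5.2).* The kernels $T$ and $\tilde T$ differ by at most $n\beta$ in total variation. Coupling shows that the return of any policy changes by at most $\sum_t\gamma^t\,tn\beta\le n\beta h^2\le\epsilon/2$. It therefore suffices to approximate $W^*$ within $\epsilon/2$. By Theorem 5.1(a) and Lemma A.1, we need only show that $W^*$ is evaluable.

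Fix $y$ and $x\in X$, and put $F(W)=W_y(x)+h\,r(W)$. For every $W$,

$$H\big(W+h\,r(W)\big)\le W+(1+\gamma h)\,r(W)=W+h\,r(W).$$

Iterating $H$ gives $W^*\le W+h\,r(W)$. Thus $F(W)\ge W^*_y(x)$.

Conversely, Lemma A.1 gives a polynomial tuple $W^0$ with $\|W^0-W^*\|_\infty\le2^{-k}$, of polynomial degree and with coefficients bounded by $2^{\mathrm{poly}}$. By contraction, $r(W^0)\le2\cdot2^{-k}$. Hence

$$F(W^0)\le W^*_y(x)+(1+2h)2^{-k}.$$

The function $F$ is convex in polynomially many coefficients. To evaluate it, approximate $HW$ by Theorem 5.1(b). Then maximize the resulting polynomials minus $W$ over $X$ by bisection, deciding polynomial inequalities in $d$ variables. Minimizing $F$ over a coefficient box that contains $W^0$ well inside it yields $W^*_y(x)$ within $O(h2^{-k})$. Since $\log h=O(L)$, the function $W^*$ is evaluable. □

### A.3. Long-run average reward

Let $p$ be the smallest positive transition probability. We first introduce two devices that are used only in the analysis.

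*Detectors.* For $0<\delta\le1/2$, put $t=\lceil\ln(1/\delta)\rceil+2$ and $E_0=[0,1]^d$. For $j<n$, let $E_j$ be $E_0$ translated by $t$ along the $j$th axis. Let $E_n=E_0-(t,\dots,t)$. These cubes are disjoint, and $\varphi_i\le\delta\varphi_j$ on $E_j$ for $i\ne j$. The Gaussian density formula gives a number

$$q(\delta)=2^{-\mathrm{poly}(\Lambda,\,\log(1/\delta))}\le\min_j\int_{E_j}\varphi_j.$$

When $\xi\in E_j$, the *$\delta$-detector* reports $j$ with probability $q(\delta)/\int_{E_j}\varphi_j$. Otherwise it is silent. It thus reports the true state with probability $q(\delta)$, and each wrong state with probability at most $\delta q(\delta)$.

*Blank readings.* All the densities are at least some $\kappa=2^{-\mathrm{poly}}$ on $E_0$. We may therefore generate readings so that, independently with probability $\kappa$, a reading is *blank*: uniform on $E_0$ regardless of the state. Detectors are silent on blank readings.

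**Lemma A.4.** *For a sufficiently small $\lambda=2^{-\mathrm{poly}}$, the following holds for every class. From any $(B,e_s)$ with $(s,B)\in\mathcal C$, a policy whose actions are always within $\epsilon$ of maximizing the class model's $Q^*$ has long-run average reward at least $\bar U_{\mathcal C}-2\epsilon$.*

*Proof.* Call $(B,b)$ *admissible* if $(s,B)\in\mathcal C$ whenever $b(s)>0$. Allowed actions preserve admissibility. Let $(s^*,B^*)$ attain $\bar U_{\mathcal C}$, and put $N=n2^n$, $\rho=p^N/n$ and $\delta=\rho\epsilon/2$.

From an admissible pair, repeat the following attempt. Guess uniformly a state $s$ with $(s,B)\in\mathcal C$. Play the actions of a path of length between 1 and $N$ from $(s,B)$ to $(s^*,B^*)$. Apply the $\delta$-detector to the last reading.

Whatever the past, an attempt reports $s^*$ correctly with probability at least $\rho q(\delta)$, and falsely with probability at most $\delta q(\delta)$. The first report of $s^*$ therefore takes expected time at most $N/(\rho q(\delta))$, and is false with probability at most $\epsilon/2$. After that report, play optimally for $(B^*,e_{s^*})$. For small enough $\lambda$, this shows that every admissible pair satisfies

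$$U_{\mathcal C}(B,b)\ge\bar U_{\mathcal C}-\frac\epsilon2-\frac{\lambda N}{\rho q(\delta)}\ge\bar U_{\mathcal C}-\epsilon.$$

Under the policy in the statement, let $u_t=\mathrm E\,U_{\mathcal C}(B_t,b_t)$ and let $r_t$ be the expected reward. The Bellman equation gives $u_t\le\lambda r_t+(1-\lambda)u_{t+1}+\lambda\epsilon$. Hence

$$r_t\ge\bar U_{\mathcal C}-2\epsilon+(u_t-u_{t+1})/\lambda.$$

The last term telescopes when we average over $t$. □

Let $w_\lambda$ be the value of the stopping problem at discount $1-\lambda$, and let $w=w_0$. Never stopping pays zero. Write $G(b)=\max_sb(s)g(s)$, and let $P_af(b)$ be the expectation of $f$ at the next belief under $a$. For $0\le\lambda<1$,

$$w_\lambda=\max\{G,\ (1-\lambda)\max_aP_aw_\lambda\}.\tag{2}$$

Each $w_\lambda$ is a supremum of linear functions with coefficients in $[0,1]$. It is therefore convex and continuous, and

$$w_\lambda(b)\ge b(s)\,w_\lambda(e_s).\tag{3}$$

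Moreover, $w$ is the increasing limit of the finite-horizon stopping values.

**Lemma A.5.** *For every belief $b$, $v(b)\le w(b)$.*

*Proof.* Fix a policy, and average the law of $(b_t,a_t)$ over $t<k$. By compactness, a subsequence converges weakly to some $\nu$. Along it, the average reward tends to the expected reward under $\nu$. By (2), $w(b_t)$ is a supermartingale, so $\int w\,d\nu\le w(b)$.

The densities are positive, so $P_a$ preserves continuity. Consequently $\int P_af\,d\nu=\int f\,d\nu$ for continuous $f$. Construct a new process by drawing $b_0$ from the belief marginal of $\nu$, $s_0$ from $b_0$, and each $a_t$ from $\nu(\cdot\mid b_t)$. With Bayesian updates, $(s_t,b_t,a_t)$ is stationary.

The support $B_t$ of $b_t$ satisfies $B_{t+1}=B_t\cdot a_t$. Let $A(B)$ be the union of the types used at support $B$ with positive probability, or all actions if $B$ has probability zero. Given $b_t$, the action and the state are independent. Thus every edge of this rule's graph that leaves a vertex of positive probability is traversed with positive probability. Stationary edge probabilities form a circulation, so each such edge lies on a cycle. It follows that $(s_0,B_0)$ almost surely belongs to a class $\mathcal C$.

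Given $(s_0,b_0)$, the actions come from a policy that obeys the rule. By stationarity,

$$\mathrm E\,R(s_0,a_0)=\mathrm E\sum_t\lambda(1-\lambda)^tR(s_t,a_t)\le\mathrm E\,\bar U_{\mathcal C}\le\mathrm E\,g(s_0)\le\mathrm E\,w(e_{s_0}).\tag{4}$$

The stationary bounded supermartingale $w(b_t)$ is a martingale with constant second moment, so $w(b_1)=w(b_0)$ almost surely. By continuity, for $\nu$-almost every $(b_0,a_0)$ this equality holds for every reading. Suitable readings bring $b_1$ arbitrarily close to $e_s$ for any $s\in B_0\cdot a_0$. Hence $w(e_{s_1})=w(b_0)$ almost surely. The right side of (4) therefore equals $\int w\,d\nu$, which is at most $w(b)$. □

It remains to show that $w_\lambda$ approaches $w$ quickly enough. For $D\subseteq S$, call a nonempty set $B$ *$D$-safe* if some infinite action sequence keeps all of $B,\ B\cdot a_1,\ (B\cdot a_1)\cdot a_2,\dots$ inside $D$. Let $\Gamma_D$ be the graph on $D$ with an edge $s\to s'$, labeled $a$, whenever $s\cdot a$ is $D$-safe and contains $s'$.

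A *core* is a maximal set $C$ for which $\Gamma_C$ is strongly connected and has an edge. Since $\Gamma_D$ grows with $D$, distinct cores are disjoint. A pair $(s,a)$ is *internal* if $s$ lies in a core $C$ and $s\cdot a$ is $C$-safe. Otherwise it is *external*.

**Lemma A.6.** *For $0<\eta<1$, there is $\lambda_0=2^{-\mathrm{poly}(L,\Lambda,\log(1/\eta))}$, independent of $g$, such that $|w_\lambda(e_s)-w_\lambda(e_{s'})|\le\eta$ whenever $0\le\lambda\le\lambda_0$ and $s,s'$ lie in the same core.*

*Proof.* Let $m=\min_{s\in C}w_\lambda(e_s)$. From a belief $b$ with $C$-safe support, play a safe sequence until the $\delta$-detector reports, and then act as if the report were right. The expected wait is at most $1/q(\delta)$, and the report is false with probability at most $n\delta$. Thus

$$w_\lambda(b)\ge m-\omega,\qquad\omega=n\delta+\lambda/q(\delta).\tag{5}$$

Suppose that $w_\lambda(e_s)\le m+u$ and that $s\to s'$ is an edge of $\Gamma_C$ labeled $a$. Let $b'$ be the belief after playing $a$ from $e_s$. By (5) and (2), the variable $w_\lambda(b')-m+\omega$ is nonnegative, with mean at most $u+\lambda+\omega$.

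The $\delta'$-detector reports $s'$ with probability at least $pq(\delta')$. Given this report, the mean of $1-b'(s')$ is at most $\delta'/p$. Conditioning on the report and using (3), we obtain

$$w_\lambda(e_{s'})\le m+\frac{\delta'}p+\frac{u+\lambda+\omega}{p\,q(\delta')}.\tag{6}$$

Define $\eta_n=\eta$ and $\eta_{j-1}=\eta_j\,p\,q(p\eta_j/2)/6$. Since $n$ is fixed, $\log(1/\eta_0)$ is polynomial. Take $\delta=\eta_0/(2n)$ and $\lambda_0=\eta_0q(\delta)/2$, so that $\lambda,\omega\le\eta_0$. Applying (6) with $\delta'=p\eta_j/2$ shows inductively that a state at distance $j$ from a minimizer has value at most $m+\eta_j$. Every state of $C$ is at distance less than $n$. □

In particular, $w(e_s)$ has a common value $w_C$ on each core. Each core also contains a state $s_C$ at which stopping or an external action attains the maximum in (2) for $w$. To see this, let $u$ be the best value of any such choice at any state of $C$, so that $u\le w_C$. Internal actions keep the belief supported in $C$. Convexity and induction then bound all finite-horizon values at states of $C$ by $u$, giving $w_C\le u$. Call a maximizing choice the *exit* of $C$.

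For the analysis, consider the following *assisted run*. The robot makes a maximizing choice in (2) for $w$, and applies the $\delta$-detector after each step. Whenever the detector reports, the true state is disclosed. If that state lies in a core $C$, it is moved to $s_C$, and the robot's next choice is the exit of $C$.

**Lemma A.7.** *Let $N=2^n$ and $c=(\kappa p)^N$. For every $\delta$, the expected number of steps of the assisted run at which $(s_t,a_t)$ is external is at most $J=\big(n(1+N/c)\big)^n$.*

*Proof.* Call $D$ *saturated* if it contains every core that it meets. Condition on any past, including the hidden states, with the current state in a saturated set $D$. We show by induction on $|D|$ that the expected number of external steps until the run stops or leaves $D$ is at most $\big(n(1+N/c)\big)^{|D|}$.

Call a step *unsafe* if $s_t\cdot a_t$ is not $D$-safe. After an unsafe choice, the next $N$ readings are blank with probability $\kappa^N$. On this event there is no assistance, and the robot's choices are independent of the transitions. Fix these choices, and suppose that the robot does not stop within $N$ steps.

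The $N$ successive sets reachable from $s_t$ cannot all lie in $D$. Otherwise two would coincide, and repeating the intervening actions would make $s_t\cdot a_t$ $D$-safe. Some path of probability at least $p^N$ therefore leaves $D$. So after any unsafe choice, the run stops or leaves $D$ within $N$ steps with probability at least $c$. The expected number of unsafe steps is consequently at most $N/c$.

If $\Gamma_D$ has only one strongly connected component, then $D$ is a core or a single state without an edge. Every external step is then unsafe, which proves the claim.

Otherwise the components are smaller saturated sets, and a move to $s_C$ stays within its component. Between unsafe steps, the state follows edges of $\Gamma_D$ and so visits at most $n$ components, each once. The expected number of visits to components is thus at most $n(1+N/c)$. Applying the induction hypothesis to each visit proves the claim. Finally, take $D=S$. □

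**Lemma A.8.** *For a sufficiently small $\lambda=2^{-\mathrm{poly}}$, independent of $g$, we have $w\le w_\lambda+\epsilon$.*

*Proof.* In the assisted run, every report is followed by stopping or by an external step. The expected number of reports is therefore at most $J+1$. Each step produces a report with probability at least $q=q(\delta)$. Hence the stopping time satisfies $\mathrm E\tau\le(J+1)/q$.

The process $w(b_t)$ is a submartingale. The chosen actions preserve its expectation, disclosure cannot lower its expectation by convexity, and moving to $s_C$ leaves it unchanged. At stopping, $w(b_\tau)=G(b_\tau)\le w_\lambda(b_\tau)$. Thus $w(b_0)\le\mathrm E\,w_\lambda(b_\tau)$.

Now consider $w_\lambda(b_t)$. By (2), an action raises its expectation by at most $\lambda$. By (3), disclosure after a report $j$ at belief $b'$ raises its expectation by at most $1-b'(j)$. Averaged over a step, this is at most the probability of a false report, which is at most $n\delta q$. By Lemma A.6, each move to $s_C$ adds at most $\eta$. Therefore

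$$w(b_0)\le w_\lambda(b_0)+(J+1)(\lambda/q+n\delta+\eta).$$

Take $\eta=\epsilon/(3(J+1))$, $\delta=\eta/n$ and $\lambda\le\min(\eta q,\lambda_0)$. Since $J$ does not depend on $\delta$ and $\log J$ is polynomial, $\log(1/\lambda)$ can be taken polynomial. □

*Proof (Theorem 5.3).* Choose $\lambda$ to satisfy Lemmas A.4 and A.8. Algorithm 3 solves a bounded number of discounted models of polynomial bit length. Solving each to accuracy $\epsilon\lambda/3$ takes polynomial time by Theorem 5.2.

The greedy stopping policy has discounted payoff at least $w_\lambda(b)-\epsilon$, and its undiscounted payoff is no smaller. If it names the state $s$ correctly, Lemma A.4 shows that the subsequent average reward is at least $g(s)-3\epsilon$. Rewards are nonnegative in every other case. By Fatou's lemma and Lemmas A.8 and A.5, the final policy has average reward at least

$$w_\lambda(b)-4\epsilon\ge w(b)-5\epsilon\ge v(b)-5\epsilon.$$

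The same inequalities give $v(b)-\epsilon\le w_\lambda(b)\le v(b)+4\epsilon$. We return $w_\lambda(b)$, computed within $\epsilon$. □

### A.4. Hardness

*Proof (Theorem 6.1).* We reduce from Exact Cover, which asks whether some of the given subsets of a $k$-element set partition it, and is NP-complete (Karp, 1972). Assign the first $k$ primes to the elements. Let $t$ be their product, and let $c_j$ be the product for the $j$th subset, which we assume nonempty. An exact cover exists if and only if some product of the $c_j$, with repetition allowed, equals $t$. Such a product has at most $k$ factors.

*(a)* Relabel four states as $0$, $1$, $2$ and *idle*. Other states will be unreachable. Put $\rho_i(o)=p(o\mid i)/p(o\mid0)$. There are finitely many outputs, so we can choose positive integers $u,v$ such that all minimizers of $\rho_1(o)^u\rho_2(o)^v$ share one pair $(\rho_1^*,\rho_2^*)$. Put $\alpha=u/(u+v)$. There is a rational $\theta>1$ such that every other output satisfies

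$$\big(\rho_1(o)/\rho_1^*\big)^\alpha\big(\rho_2(o)/\rho_2^*\big)^{1-\alpha}\ge\theta.$$

These constants depend only on the sensor.

The function $f(z)=\alpha z^v+(1-\alpha)z^{-u}$ strictly decreases on $(0,1]$ and strictly increases on $[1,\infty)$, with $f(1)=1$. Define $\eta>0$, a rational of polynomial length, by

$$1+\eta=\min\{\theta,\ f(1-1/t),\ f(1+1/t)\}.$$

Compute rationals $r_i$ with $1\le(\rho_i^*/r_i)^k\le1+\eta/4$.

The initial belief on $0,1,2$ is proportional to $\big(1+\eta,\ \alpha t^{-v},\ (1-\alpha)t^u\big)$. Action $j$ keeps these three states in place with respective probabilities given by the vector

$$\big(1,\ c_j^v/r_1,\ c_j^{-u}/r_2\big)$$

divided by its sum. Otherwise it moves to the absorbing idle state. A further action, *commit*, pays 1 in state 0 and 0 in states 1 and 2, and moves to idle. All other rewards are $1/2$. Never committing has value 1 at $\gamma=1/2$.

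Consider a history before commitment whose actions have product $x$. Let $Z_i$ be the product of $\rho_i(o)/r_i$ over its outputs. The belief satisfies

$$\frac{b(1)+b(2)}{b(0)}=\frac{\alpha Z_1(x/t)^v+(1-\alpha)Z_2(t/x)^u}{1+\eta}.\tag{7}$$

If some output was not a minimizer, the weighted arithmetic–geometric mean inequality bounds the numerator below by $Z_1^\alpha Z_2^{1-\alpha}\ge\theta$. Otherwise $Z_1,Z_2\ge1$, and the numerator is at least $f(x/t)$.

If there is no exact cover, the integer $x$ never equals $t$, so (7) is always at least 1. Committing then has conditional expected reward at most $1/2$, and the optimal value is exactly 1.

If there is an exact cover, play it, and commit only if every output was a minimizer. The numerator of (7) is then at most $1+\eta/4$. These outputs occur jointly with state 0 with probability at least $2^{-\mathrm{poly}}$. The optimal value is therefore at least $1+2^{-\mathrm{poly}}$, and polynomially many bits distinguish the two cases.

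*(b)* Shift the readings so that five states have means $-2,\dots,2$, and use a sixth as idle. For $i=1,2$, replace state $i$ above by two copies with means $\pm i$, each carrying half its initial mass. Take $u=v=1$, $\theta=2$ and $\rho_i^*=\exp(-i^2/2)$. After readings $o_1,\dots,o_l$, equation (7) holds for the combined masses, with

$$Z_i=(\rho_i^*/r_i)^l\cosh\Big(i\sum_jo_j\Big)\ge1.$$

Without an exact cover, the value is again 1. With an exact cover, commit only if all readings lie in an interval around zero small enough to ensure $Z_i\le1+\eta/2$. An interval of length $2^{-\mathrm{poly}}$ suffices, so the gap is again $2^{-\mathrm{poly}}$.

For long-run average reward, use two more absorbing states, with rewards 1 and 0. Let commit send state 0 to the first, and states 1 and 2 (or their copies) to the second. Give reward $1/2$ everywhere else. The same bounds show that the value is $1/2$ without an exact cover, and at least $1/2+2^{-\mathrm{poly}}$ with one. □
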